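# Limits of inverse optimization beyond divisor methods of apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract.** An apportionment method divides $K$ seats among $n$ regions according to their populations. Kawane, Nagano, and Izunaga evaluate an observed apportionment by the smallest reweighting of the populations under which a given divisor method produces it. They prove that the optimal weights are unique, have a median representation and an exchange property, and can be computed in $O(n\log n)$ time. We ask how far these results extend to other methods when $n\ge4$. For large $K$, we prove that no piecewise linear method that satisfies quota has unique optimal weights on all instances. In fact, for fixed $n$ and $K\to\infty$, uniqueness forces a worst-case deviation from quota of more than $(n-1)/(2e)$ seats for piecewise linear methods, and of at least $(n-1)/2-o(1)$ seats for convex methods. The Webster method attains the latter bound. For a convex method with deviation at most $\Delta$, uniqueness alone forces the median representation at every attainable apportionment that gives each region more than $3\Delta$ seats. If the exchange property also holds and $K>4n\Delta$, then the method is a generalized divisor method on these apportionments. Finally, we show that the inverse problem is NP-hard for the Hamilton method.

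## 1. Introduction

Seats in a parliament are indivisible, so any allocation of seats to regions in proportion to population involves rounding [2, 12]. Two kinds of rules are in common use. Divisor methods scale all populations by a common factor and round each one separately. Rules such as the Hamilton method instead *satisfy quota*: every region receives its exact proportional share rounded up or down.

Kawane, Nagano, and Izunaga [9] recently proposed to assess an observed apportionment by *inverse optimization*. They divide the population of each region $i$ by a weight $w_i$, and seek the weights of mean one, closest to $\boldsymbol 1$ in the $\ell_1$-norm, under which a chosen divisor method returns the observed apportionment. Region $i$ is then judged to be favored, treated fairly, or disfavored according as $w_i<1$, $w_i=1$, or $w_i>1$. This judgment is well defined because the optimal weights are unique. They also show that each weight is a median of three values, that the weights can be found in $O(n\log n)$ time, and that moving a seat from a favored region to a disfavored one lowers the optimal value.

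The same inverse problem makes sense for any apportionment method, and a method that satisfies quota is an equally natural benchmark. For example, the one-seat-per-prefecture rule, from which most of the Japanese apportionments studied in [9] derive, allocates its remaining seats by the Hamilton method. In this paper, we show that there is little room for such an extension. We consider *piecewise linear* methods, for which the population vectors leading to each apportionment form a finite union of polyhedral cones, and the subclass of *convex* methods, for which they form a single cone. For $n\ge4$ regions, we obtain the following results.

- Let a convex method stay within $\Delta$ seats of quota and have unique optimal weights. Then the median representation holds at every attainable apportionment that gives each region more than $3\Delta$ seats (Theorem 1). If the method also has the exchange property and $K>4n\Delta$, then it agrees with a generalized divisor method on these apportionments (Theorem 2). These are converses to the main theorems of [9].
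- For large $K$, a piecewise linear method with unique optimal weights must miss some quota by $\Omega(n)$ seats. For convex methods, we obtain the sharp asymptotic bound $(n-1)/2$ (Theorem 3). In particular, for piecewise linear methods and large $K$, uniqueness is incompatible with quota already at $n=4$ (Corollary 1).
- For the Hamilton method, the inverse problem is NP-hard and can have exponentially many optimal solutions, each with a different set of favored regions (Theorem 4).

The closest earlier results are those of Balinski and Young [2], who characterized divisor methods by population monotonicity and by coherence (see also [11]), and proved that population monotonicity is incompatible with quota. Gölz, Peters, and Procaccia [8] and Varshney [14] removed auxiliary assumptions from this impossibility theorem. Our lower bounds have a different hypothesis, since uniqueness of the weights does not imply population monotonicity (Remark 1). The idea of deriving the shape of a set from the uniqueness of nearest points goes back to the theorem of Bunt and Motzkin on Chebyshev sets (see [5]). On the computational side, Bredereck et al. [3] give polynomial-time algorithms for changing the seats of one party in a single district by moving votes, with votes encoded in unary. Our problem prescribes the whole apportionment and has a different objective.

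Section 2 defines the classes of methods and the inverse problem. Section 3 derives the structure that uniqueness imposes, and Section 4 proves the lower bounds. Section 5 treats the Hamilton method, and Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1. Apportionment methods

Let $N=\{1,\dots,n\}$ with $n\ge4$, let $K\ge n$, and let $\mathcal X=\{\boldsymbol x\in\mathbb Z_{\ge0}^n\mid\sum_i x_i=K\}$. We write $\boldsymbol e_i$ for the $i$th unit vector and $t^+=\max\{t,0\}$. For a population vector $\boldsymbol y\in\mathbb R^n_{>0}$, the *quota* of region $i$ is $q_i(\boldsymbol y)=Ky_i/\sum_jy_j$.

A *method* $M$ assigns to each $\boldsymbol y\in\mathbb R^n_{>0}$ a nonempty set $M(\boldsymbol y)\subseteq\mathcal X$ that is invariant under scaling of $\boldsymbol y$. The *cell* of $\boldsymbol x$ is
$$C(\boldsymbol x)=\{\boldsymbol y\in\mathbb R^n_{>0}\mid \boldsymbol x\in M(\boldsymbol y)\},$$
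and $\boldsymbol x$ is *attainable* if its cell is nonempty. By a *cone* we mean the set of positive vectors satisfying finitely many inequalities $\boldsymbol g^\top\boldsymbol y\ge0$. We say that $M$

- is *piecewise linear* if every cell is a finite union of cones;
- is *convex* if every nonempty cell is a single $n$-dimensional cone, and the cells of different apportionments have disjoint interiors;
- has *deviation at most $\Delta$* if $|x_i-q_i(\boldsymbol y)|\le\Delta$ for all $\boldsymbol y$, all $\boldsymbol x\in M(\boldsymbol y)$, and all $i\in N$.

Necessarily $\Delta\ge1/2$, and a method that satisfies quota has deviation at most one. We call a cell or cone *bounded* if all ratios $y_i/y_j$ are bounded on it; its section at $\sum_iy_i=1$ is then compact whenever $M$ is piecewise linear. If $\min_ix_i>\Delta$, then $C(\boldsymbol x)$ is bounded, because $x_i-\Delta\le q_i(\boldsymbol y)\le K$ on it.

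The *divisor method* with a strictly increasing criterion $d$, where $k\le d(k)\le k+1$ and $d(-1)=0$, puts $\boldsymbol x$ in $M(\boldsymbol y)$ if some $\lambda>0$ satisfies
$$d(x_i-1)\le\lambda y_i\le d(x_i)\qquad(i\in N).$$
The Webster method has $d(k)=k+1/2$, and its deviation is at most $(n-1)/2$. Indeed, writing $x_i=\lambda y_i+\varepsilon_i$ with $|\varepsilon_i|\le1/2$, we obtain
$$x_i-q_i=\Bigl(1-\frac{q_i}{K}\Bigr)\varepsilon_i-\frac{q_i}{K}\sum_{j\ne i}\varepsilon_j .$$

The *Hamilton method* rounds all quotas down and gives the remaining seats to the largest remainders. Equivalently, $\boldsymbol x\in M(\boldsymbol y)$ if some $\sigma\in\mathbb R$ satisfies
$$|q_i(\boldsymbol y)-x_i-\sigma|\le 1/2\qquad(i\in N).\tag{1}$$
Since the differences $q_i-x_i$ sum to zero, we have $|\sigma|\le1/2$, and the deviation is at most $1-1/n$.

Divisor methods and the Hamilton method are convex; their cells are studied in [6]. Any rule computed by a finite tree of homogeneous linear comparisons, such as the quota method of [1], is piecewise linear once its cells are replaced by their closures.

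### 2.2. The inverse optimization problem

Given a method $M$, populations $\boldsymbol p\in\mathbb R_{>0}^n$, and an observed apportionment $\bar{\boldsymbol x}\in\mathcal X$ with $\bar{\boldsymbol x}\ge\boldsymbol 1$, consider
$$\text{(IP)}\qquad\text{minimize }\sum_{i\in N}|w_i-1|\quad\text{subject to}\quad\sum_{i\in N}w_i=n,\quad \boldsymbol w\in\mathbb R^n_{>0},\quad (p_i/w_i)_{i\in N}\in C(\bar{\boldsymbol x}).$$
We denote the infimum by $\operatorname{OPT}(\bar{\boldsymbol x})$, which is $+\infty$ if the cell is empty. Feasible solutions correspond one-to-one to the rays of $C(\bar{\boldsymbol x})$ through
$$w_i=\frac{n\,p_i/y_i}{\sum_{j}p_j/y_j},\tag{2}$$
and we call $\boldsymbol y$ optimal if the corresponding $\boldsymbol w$ is optimal. The objective equals both $2\sum_i(w_i-1)^+$ and $2\sum_i(1-w_i)^+$.

We say that $M$ has *unique weights* if every instance of (IP) has at most one optimal solution. We say that $M$ has the *exchange property* if
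$$\operatorname{OPT}(\bar{\boldsymbol x}-\boldsymbol e_i+\boldsymbol e_j)<\operatorname{OPT}(\bar{\boldsymbol x})$$
whenever $\bar x_i\ge2$ and an optimal solution satisfies $w_i<1<w_j$. By [9, Theorems 2 and 3], every divisor method has both properties. The formulation in [9] also allows zero weights, but its optimal solution is positive, so the two formulations have the same optimum.

## 3. Consequences of uniqueness

In this section, $M$ is a piecewise linear method that has unique weights and deviation at most $\Delta$.

### 3.1. Least elements

Let $\boldsymbol x$ be attainable with $\min_ix_i>\Delta$. Put $C=C(\boldsymbol x)$, and choose $R$ with $y_i/y_j\le R$ on $C$ for all $i,j$. For $\emptyset\ne T\subsetneq N$ and $\boldsymbol z\in C$, the *fiber*
$$C[T,\boldsymbol z]=\{\boldsymbol y\in C\mid y_k=z_k\ (k\in T)\}$$
is a finite union of polytopes. A *least element* of a fiber is a point of it that minimizes all coordinates simultaneously. For positive coefficients $c_l$, let $h_{\boldsymbol c}(\boldsymbol y)=\sum_{l\notin T}c_l/y_l$.

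The next lemma shows that (IP) becomes a convex maximization problem on a fiber when the regions outside $T$ are strongly favored.

**Lemma 1.** *Consider (IP) with $\bar{\boldsymbol x}=\boldsymbol x$.*

(i) *If $p_l<\max_jp_j/(nR)$ for all $l\notin T$, then on $C[T,\boldsymbol z]$ the objective is a strictly decreasing function of $h_{\boldsymbol p}(\boldsymbol y)$.*

(ii) *If $C[T,\boldsymbol z]$ has no least element, then $h_{\boldsymbol c}$ has at least two maximizers on it for some positive $\boldsymbol c$.*

(iii) *If $|T|=1$, then $C[T,\boldsymbol z]$ has a least element.*

*Proof.* (i) By (2), we have $w_l\le nRp_l/\max_jp_j<1$ for all $l\notin T$. The objective is therefore positive and equals
$$2\sum_{k\in T}\Bigl(\frac{n\,p_k/z_k}{\sum_{j\in T}p_j/z_j+h_{\boldsymbol p}(\boldsymbol y)}-1\Bigr)^+ .$$
This expression is strictly decreasing in $h_{\boldsymbol p}(\boldsymbol y)$ wherever it is positive.

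(ii) Let $V$ be the finite set of vertices of the polytopes that form the fiber. Since $h_{\boldsymbol c}$ is convex, it has a maximizer in $V$. For each $\boldsymbol v\in V$, the set of $\boldsymbol c$ for which $\boldsymbol v$ is a maximizer is closed in the positive orthant. If maximizers are always unique, these finitely many sets partition the orthant. By connectedness, a single $\boldsymbol v$ is then the maximizer for every $\boldsymbol c$. Letting $\boldsymbol c$ tend to each unit vector shows that $\boldsymbol v$ is a least element.

(iii) Otherwise, take $\boldsymbol c$ from (ii), and set $p_k=1$ on $T$ and $p_l=\eta c_l$ outside $T$ for a small $\eta>0$. Every ray of $C$ meets the fiber exactly once. Hence (i) yields two optimal solutions, a contradiction. ∎

For convex methods, we extend (iii) to fibers with more fixed coordinates. We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [10]: if $E_k$ $(k\in T)$ are closed subsets of the standard simplex in $\mathbb R^T$, and every point $\boldsymbol\tau$ of the simplex lies in some $E_k$ with $\tau_k>0$, then the sets $E_k$ have a common point. The link between least elements and sign patterns of inequalities is classical; see Cottle and Veinott [4].

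**Lemma 2.** *If $M$ is convex, then every facet inequality $\boldsymbol g^\top\boldsymbol y\ge0$ of $C$ has exactly one positive coefficient.*

*Proof.* We begin with an observation on a full-dimensional bounded cone $D\subseteq\mathbb R^t_{>0}$.

$(*)$ *If $t=2$, or if $t\ge3$ and all fibers of $D$ with two free coordinates have least elements, then each facet inequality of $D$ has exactly one positive coefficient, and $D$ is closed under componentwise minimum.*

Take $\boldsymbol z$ in the relative interior of a facet. Since $\boldsymbol z$ is positive and $\boldsymbol g^\top\boldsymbol z=0$, the vector $\boldsymbol g$ has entries of both signs, which settles the sign pattern for $t=2$. Suppose that $t\ge3$ and $g_i,g_j>0$ with $i\ne j$. The least element $\boldsymbol z'$ of the fiber through $\boldsymbol z$ with free coordinates $i,j$ satisfies $\boldsymbol z'\le\boldsymbol z$ and $\boldsymbol g^\top\boldsymbol z'\ge0$, so $\boldsymbol z'=\boldsymbol z$. But this fiber contains $\boldsymbol z+\varepsilon(g_j\boldsymbol e_i-g_i\boldsymbol e_j)$ for small $\varepsilon>0$, a contradiction. Thus each facet inequality has the form $g_iy_i\ge\sum_{j\ne i}|g_j|y_j$, and such inequalities are preserved by componentwise minimum. This proves $(*)$.

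It now suffices to show, by induction on $t=1,\dots,n-2$, that every fiber $C[T,\boldsymbol z]$ with $|T|=t$ has a least element. The case $t=1$ is Lemma 1(iii). Let $t\ge2$, and let $D$ be the projection of $C$ onto the coordinates in $T$. If $t\ge3$, the fibers of $D$ with two free coordinates are projections of fibers of $C$ with $t-2$ fixed coordinates, so they have least elements. By $(*)$, $D$ is closed under componentwise minimum.

Suppose that $C[T,\boldsymbol z]$ has no least element. Take $\boldsymbol c$ from Lemma 1(ii), scaled so that all $c_l\le1$, and fix $0<\eta<1/(n^2R)$. For $\boldsymbol\tau$ in the standard simplex in $\mathbb R^T$, define
$$p_k=\tau_k+\eta\quad(k\in T),\qquad p_l=\eta c_l\quad(l\notin T).$$
Let $\boldsymbol y(\boldsymbol\tau)$ be the optimal point of $C$ with coordinate sum one. It is the unique minimizer of a jointly continuous function on a fixed compact set, so it depends continuously on $\boldsymbol\tau$. Hence the sets
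$$E_k=\Bigl\{\boldsymbol\tau\ \Big|\ \frac{y_k(\boldsymbol\tau)}{z_k}=\max_{j\in T}\frac{y_j(\boldsymbol\tau)}{z_j}\Bigr\}\qquad(k\in T)$$
are closed.

To verify the KKM condition, fix $\boldsymbol\tau$ with support $T'$, and put $\boldsymbol y=\boldsymbol y(\boldsymbol\tau)$ and $\mu=\max_{k\in T'}y_k/z_k$. We must show that $\boldsymbol y_T\le\mu\boldsymbol z_T$, where the subscript denotes restriction to $T$. This is clear if $T'=T$. Otherwise, $C[T',\boldsymbol y]$ has a least element by induction. Lemma 1(i) applies to $T'$, because $\max_jp_j\ge1/n$ and $p_l\le\eta$ outside $T'$. Since $\boldsymbol y$ is optimal, it is that least element. The componentwise minimum of $\boldsymbol y_T$ and $\mu\boldsymbol z_T$ lies in $D$ and agrees with $\boldsymbol y$ on $T'$. It is therefore the projection of a point of $C[T',\boldsymbol y]$, and so it is at least $\boldsymbol y_T$, as required.

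The KKM lemma gives a $\boldsymbol\tau$ for which $\boldsymbol y(\boldsymbol\tau)_T$ is proportional to $\boldsymbol z_T$. For this instance, the fiber $C[T,\boldsymbol z]$ contains an optimal point. By Lemma 1(i), all maximizers of $h_{\boldsymbol c}$ on this fiber are then optimal. There are at least two of them, and they lie on different rays. This contradicts uniqueness. ∎

### 3.2. Median representation

In [9], uniqueness is derived from the median representation. We now prove the reverse implication.

**Theorem 1 (Uniqueness forces the median representation).** *Let $n\ge4$, and let $M$ be a convex method with unique weights and deviation at most $\Delta$. For every attainable $\boldsymbol x$ with $\min_ix_i>3\Delta$, there are numbers $0<\alpha_i\le\beta_i$, unique up to a common factor, such that*
$$C(\boldsymbol x)=\{\boldsymbol y\mid \alpha_i\le\lambda y_i\le\beta_i\ (i\in N)\text{ for some }\lambda>0\}.\tag{3}$$
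*With $a_i=\alpha_i/p_i$ and $b_i=\beta_i/p_i$, the optimal weights for $\bar{\boldsymbol x}=\boldsymbol x$ are*
$$w_i^*=\operatorname{median}(\lambda^*/b_i,\ 1,\ \lambda^*/a_i),\tag{4}$$
*where $\lambda^*>0$ is any number for which these weights sum to $n$.*

*Proof.* *Each facet involves two regions.* Consider a facet of $C(\boldsymbol x)$ with inequality $\boldsymbol g^\top\boldsymbol y\ge0$. Each of its points is a limit of positive vectors outside $C(\boldsymbol x)$, and so lies in another cell. Hence some other cell $C(\boldsymbol x')$ meets the facet in dimension $n-1$. A hyperplane separating the two cells contains their intersection, so $-\boldsymbol g^\top\boldsymbol y\ge0$ is a facet inequality of $C(\boldsymbol x')$. Since $x_i'\ge x_i-2\Delta>\Delta$, Lemma 2 applies to both cells. Thus $\boldsymbol g$ has exactly one positive and one negative entry.

In the coordinates $u_i=\log y_i$, the cell is therefore the polyhedron
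$$u_j-u_i\le c_{ij}\quad(i,j\in N),\qquad\text{where } c_{ij}=\max_{\boldsymbol y\in C(\boldsymbol x)}\log(y_j/y_i).$$
We have $c_{ii}=0$ and $c_{ik}\le c_{ij}+c_{jk}$. Full dimensionality gives $c_{ij}+c_{ji}>0$ for $i\ne j$. The *tight graph* of a point $\boldsymbol y$ of the cell has an arc $(i,j)$ whenever $i\ne j$ and $u_j-u_i=c_{ij}$. This graph is transitive and acyclic.

*A tight graph has at most one connected component that contains an arc.* Suppose that the tight graph of $\boldsymbol y$ has two such components $G_1$ and $G_2$. Let $L$ be the set of regions with an outgoing arc, and let $U$ be the set of the remaining nonisolated regions. For $j\in U$, let $P_j=\{i\mid(i,j)\text{ is an arc}\}$. These sets are nonempty, and their union is $L$. Define
$$w^0_i=\frac1n\sum_{j\in U:\ i\in P_j}\frac1{|P_j|}\in(0,1)\quad(i\in L),\qquad w_j^0=\omega\quad(j\in U),$$
and $w^0_k=1$ for isolated $k$, where $\omega>1$ makes the weights sum to $n$. Put $p_i=w_i^0y_i$, so that $\boldsymbol w^0$ is feasible.

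Every feasible $\boldsymbol w$ satisfies $w_i/w^0_i\le w_j/w^0_j$ for each arc $(i,j)$. Write $w(S)=\sum_{i\in S}w_i$. Averaging over $i\in P_j$ and summing over $j\in U$ gives $n\,w(L)\le w(U)/\omega$. If $\boldsymbol w$ has objective value $2\delta$, it follows that
$$n(|L|-\delta)\le n\,w(L)\le w(U)/\omega\le(|U|+\delta)/\omega .$$
This is a lower bound on $\delta$, and $\boldsymbol w^0$ attains equality throughout. Hence $\boldsymbol w^0$ is optimal.

For $r=1,2$, let $m_r=|G_r\cap U|$. Then $w^0(G_r\cap U)=\omega m_r$ and $w^0(G_r\cap L)=m_r/n$. Multiply the weights on $G_1$ by $1+\varepsilon/m_1$ and those on $G_2$ by $1-\varepsilon/m_2$. This preserves $w(U)$, $w(L)$, and all tight constraints. For small $\varepsilon>0$ it gives a second optimal solution, a contradiction.

*Form of the cell.* We claim that $c_{ij}+c_{kl}=c_{il}+c_{kj}$ for distinct $i,j,k,l$. Otherwise, by symmetry, we may assume that the left side is smaller. For $s$ in the nondegenerate interval $[c_{ij}-c_{kj},\,c_{il}-c_{kl}]$, set
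$$u_h=\min\{c_{ih},\ s+c_{kh}\}\qquad(h\in N).$$
This point lies in the polyhedron by the triangle inequality. It has $u_j=c_{ij}$, $u_l=s+c_{kl}$, $u_i\le0$, and $u_k\le s$, so the constraints force $u_i=0$ and $u_k=s$. Thus $u_k-u_i$ is not constant on the face where $(i,j)$ and $(k,l)$ are tight. An arc that is tight at a relative interior point of this face is tight on the whole face. At such a point, $(i,j)$ and $(k,l)$ therefore lie in different components, which is impossible.

By the claim, $\theta_{ik}=c_{ij}-c_{kj}$ does not depend on $j\notin\{i,k\}$. Since $n\ge4$, we can choose $j$ outside any three given indices, and so $\theta_{ik}+\theta_{kl}=\theta_{il}$. Hence $\theta_{ik}=\log(\alpha_k/\alpha_i)$ for some positive $\boldsymbol\alpha$. Then $c_{ij}+\log\alpha_i$ does not depend on $i\ne j$; call it $\log\beta_j$. We obtain $c_{ij}=\log(\beta_j/\alpha_i)$ for $i\ne j$, and the triangle inequality gives $\alpha_k\le\beta_k$. The cell is thus described by $\alpha_i/y_i\le\beta_j/y_j$ for all $i,j$, which is (3). Any representation (3) has $\beta_j/\alpha_i=e^{c_{ij}}$ for $i\ne j$, so it is unique up to a common factor.

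*Optimal weights.* We repeat the argument of [9, Theorem 2]. The sum of the medians in (4) is continuous in $\lambda^*$ and ranges over $(0,\infty)$, so a suitable $\lambda^*$ exists. By (3), positive weights with sum $n$ are feasible exactly when $\lambda/b_i\le w_i\le\lambda/a_i$ for some $\lambda>0$ and all $i$. In particular, $\boldsymbol w^*$ is feasible. If $\lambda\ge\lambda^*$, then $(w_i-1)^+\ge(w_i^*-1)^+$ for all $i$. If $\lambda\le\lambda^*$, then $(1-w_i)^+\ge(1-w_i^*)^+$ for all $i$. Hence $\boldsymbol w^*$ is optimal. ∎

### 3.3. Exchange property

In Theorem 1, the numbers $\alpha_i$ and $\beta_i$ may depend on the whole apportionment. The exchange property makes them depend on $x_i$ alone. A method is *anonymous* if permuting the populations permutes the resulting apportionments in the same way.

**Theorem 2 (Generalized divisor form).** *Let $n\ge4$ and $K>4n\Delta$. Let $M$ be a convex method with unique weights, the exchange property, and deviation at most $\Delta$. Then there are positive nondecreasing functions $d^{(1)},\dots,d^{(n)}$ such that, for all $\boldsymbol y$ and all $\boldsymbol x\in\mathcal X$ with $\min_ix_i>3\Delta$,*
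$$\boldsymbol x\in M(\boldsymbol y)\iff d^{(i)}(x_i-1)\le\lambda y_i\le d^{(i)}(x_i)\ \ (i\in N)\ \text{ for some }\lambda>0.\tag{5}$$
*If $M$ is anonymous, these functions can be chosen equal.*

We call (5) a *generalized divisor method*, since its criteria need not be strictly increasing or lie between $k$ and $k+1$.

*Proof.* Let $\mathcal Y=\{\boldsymbol x\in\mathcal X\mid\min_ix_i>3\Delta\}$. For attainable $\boldsymbol x\in\mathcal Y$, let $B(\boldsymbol x)=\prod_k[\alpha_k,\beta_k]$ be the box from Theorem 1. For $i\ne j$, let $F_{ij}(\boldsymbol x)$ be the face of $C(\boldsymbol x)$ on which $y_j/y_i$ is largest. It consists of the positive multiples of the points of $B(\boldsymbol x)$ with $y_i=\alpha_i$ and $y_j=\beta_j$. Since the cell is full-dimensional, at most one $k$ has $\alpha_k=\beta_k$. Hence $\dim F_{ij}(\boldsymbol x)\ge n-2$.

*Neighboring cells.* Put $\boldsymbol x'=\boldsymbol x-\boldsymbol e_i+\boldsymbol e_j$. We first show that
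$$F_{ij}(\boldsymbol x)\subseteq C(\boldsymbol x').\tag{6}$$
Take $\boldsymbol y\in B(\boldsymbol x)$ with $y_i=\alpha_i$ and $y_j=\beta_j$. For $0<\varepsilon<1$, let $\boldsymbol w=\boldsymbol 1-\varepsilon\boldsymbol e_i+\varepsilon\boldsymbol e_j$ and $p_k=w_ky_k$. Formula (4) with $\lambda^*=1$ shows that $\boldsymbol w$ is optimal for $\boldsymbol x$. Since $x_i>3\Delta\ge3/2$, the exchange property gives $\operatorname{OPT}(\boldsymbol x')<2\varepsilon$. Letting $\varepsilon\to0$ yields points of $C(\boldsymbol x')$ that converge to $\boldsymbol y$, which proves (6).

We have $M(\boldsymbol 1)\subseteq\mathcal Y$ because $K>4n\Delta$, and $\mathcal Y$ is connected under one-seat exchanges. By (6), every member of $\mathcal Y$ is attainable.

Next, suppose that $\boldsymbol x'\in\mathcal Y$. By (6), the set $D=C(\boldsymbol x)\cap C(\boldsymbol x')$ contains both $F_{ij}(\boldsymbol x)$ and $F_{ji}(\boldsymbol x')$. If $y_j/y_i$ were not constant on $D$, then $D$ would have dimension $n-1$ and lie in a facet $F_{kl}(\boldsymbol x)$ with $(k,l)\ne(i,j)$. By (6), three different cells would contain $D$. Two of them would lie on the same side of $D$, and their interiors would overlap. Hence the ratio is constant on $D$, and $F_{ij}(\boldsymbol x)=D=F_{ji}(\boldsymbol x')$. After rescaling $B(\boldsymbol x')=\prod_k[\alpha'_k,\beta'_k]$, this means that
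$$\beta_i'=\alpha_i,\qquad\alpha_j'=\beta_j,\qquad[\alpha_k',\beta_k']=[\alpha_k,\beta_k]\quad(k\ne i,j).\tag{7}$$

*Construction of the criteria.* By (7), the ratio $\beta_k/\alpha_k$ is unchanged by exchanges that do not involve $k$. Any two members of $\mathcal Y$ with the same $x_k$ are joined within $\mathcal Y$ by such exchanges. The ratio is therefore a function $\rho_k(x_k)\ge1$; set $\rho_k(t)=1$ for values $t$ that do not occur. Fix $\boldsymbol x^0\in\mathcal Y$ with box $\prod_k[\alpha^0_k,\beta^0_k]$, and define $d^{(k)}$ by
$$d^{(k)}(x^0_k)=\beta_k^0,\qquad d^{(k)}(t)=\rho_k(t)\,d^{(k)}(t-1).$$
Then $B(\boldsymbol x)=\prod_k[d^{(k)}(x_k-1),d^{(k)}(x_k)]$ holds at $\boldsymbol x^0$. By (7), it is preserved by exchanges up to scaling, so it holds on all of $\mathcal Y$. This proves (5).

If $M$ is anonymous, then $\rho_k$ does not depend on $k$, so $d^{(k)}=\gamma_kd$ for a common function $d$. Interchanging $x_k$ and $x_l$ interchanges the corresponding sides of the box, up to a common factor. This factor is one, because the side of any third region is unchanged. Hence $\gamma_k=\gamma_l$. ∎

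**Remark 1.** The exchange property cannot be omitted from Theorem 2. Take the Webster method with large $K$, and interchange the cells of two apportionments $\boldsymbol x$ and $\boldsymbol x-\boldsymbol e_i+\boldsymbol e_j$ whose entries are all large. The resulting method is convex and has unique weights and deviation at most $(n+1)/2$. However, region $j$ can now lose a seat to region $i$ when $y_j/y_i$ increases. So this method is neither population monotone nor of the form (5).

## 4. Lower bounds on the deviation from quota

We now consider one large region and $n-1$ small ones. The quota of the large region confines each cell to a slab. A cell that has a least element and lies in a thin slab has small volume, and there are too few cells to cover all population vectors. Define
$$\Delta_n=\frac12\bigl((n-1)!\bigr)^{1/(n-1)}+\frac14>\frac{n-1}{2e}.$$

**Theorem 3 (Lower bounds).** *Fix $n\ge4$ and $\Delta\ge1/2$. The following statements hold for all sufficiently large $K$.*

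(i) *If $\Delta<\Delta_n$, then no piecewise linear method with deviation at most $\Delta$ has unique weights.*

(ii) *If $\Delta<(n-1)/2$, then no convex method with deviation at most $\Delta$ has unique weights.*

*Proof.* Suppose that such methods exist for arbitrarily large $K$. All limits below are taken along these values of $K$.

(i) Let $m=2\Delta+1$, $k=K-\lfloor\sqrt K\rfloor$, and $s=k-\Delta-1/K$. Put $H=K-s-(n-1)m$, so that $H\to\infty$ and $s/K\to1$. Consider the simplex
$$\Omega=\Bigl\{\boldsymbol y\ \Big|\ \sum_iy_i=K,\ \ y_n=s,\ \ y_i\ge m\ (i<n)\Bigr\},$$
whose points equal their own quota vectors. Normalize the $(n-2)$-dimensional volume on its affine hull so that $\Omega$ has volume $H^{n-2}$.

Suppose that $C(\boldsymbol x)$ meets $\Omega$. Then $|x_n-s|\le\Delta$, and $\min_ix_i>\Delta$ for large $K$. By Lemma 1(iii), the section of $C(\boldsymbol x)$ at $y_n=s$ has a least element $\boldsymbol z$. Let $Z=\sum_iz_i\le K$. The set $C(\boldsymbol x)\cap\Omega$ lies in the simplex $\{\boldsymbol y\ge\boldsymbol z\}$ of the affine hull, which has volume $(K-Z)^{n-2}$. Since $Ks/Z=q_n(\boldsymbol z)\le x_n+\Delta$, we have
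$$K-Z\le\frac{K(x_n+\Delta-s)}{x_n+\Delta}\le\frac Ks\,(x_n+\Delta-s).$$
Moreover, $x_n\le s+\Delta<k$. Thus $x_n=k-j$ for an integer $1\le j\le 2\Delta+1$, and $x_n+\Delta-s=2\Delta-j+1/K$.

For each such $j$, the number of apportionments with $x_n=k-j$ is
$$\binom{K-k+j+n-2}{n-2}=(1+o(1))\frac{H^{n-2}}{(n-2)!}.$$
The cells cover $\Omega$. Comparing volumes and passing to the limit gives
$$(n-2)!\le\sum_{j\ge1}\bigl((2\Delta-j)^+\bigr)^{n-2}\le\int_0^{2\Delta-1/2}t^{n-2}\,dt=\frac{(2\Delta-1/2)^{n-1}}{n-1}.$$
The second inequality holds because the value of the convex function $(t^+)^{n-2}$ at the midpoint of a unit interval is at most its integral over that interval. Hence $\Delta\ge\Delta_n$, a contradiction.

(ii) Now let $m=4\Delta+1$ and $H=K^{1/4}$, and consider the cube
$$\Omega=\{\boldsymbol y\mid y_n=K,\ \ m\le y_i\le m+H\ (i<n)\}$$
of volume $H^{n-1}$. Uniformly on $\Omega$, we have $q_i(\boldsymbol y)=y_i-o(1)$ for $i<n$ and $q_n(\boldsymbol y)=K-O(H)$. So at most $(1+o(1))H^{n-1}$ cells $C(\boldsymbol x)$ meet $\Omega$. For large $K$, each of them has $\min_ix_i>3\Delta$ and $x_n=K-O(H)$.

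By Theorem 1, the section of such a cell at $y_n=K$ has a least element $\boldsymbol z$ and a greatest element $\boldsymbol z'$, given by $z_i=K\alpha_i/\beta_n$ and $z_i'=K\beta_i/\alpha_n$ for $i<n$. On this section, $\sum_iy_i=K^2/q_n(\boldsymbol y)$. Therefore
$$\sum_{i<n}(z_i'-z_i)\le\frac{K^2}{x_n-\Delta}-\frac{K^2}{x_n+\Delta}=2\Delta+o(1).$$
The section lies in the box with corners $\boldsymbol z$ and $\boldsymbol z'$. By the inequality of arithmetic and geometric means, its volume is at most $(2\Delta/(n-1))^{n-1}+o(1)$. Since the cells cover $\Omega$, we obtain $2\Delta\ge n-1$, a contradiction. ∎

The Webster method is convex and has unique weights and deviation at most $(n-1)/2$. Hence the bound in (ii) is best possible, and the bound in (i) is within a factor $e$ of the best possible. Since $\Delta_n$ increases with $n$ and $\Delta_4>1.15$, we also obtain an impossibility theorem.

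**Corollary 1.** *For every $n\ge4$ and all sufficiently large $K$, no piecewise linear method both satisfies quota and has unique weights.*

The condition $n\ge4$ is necessary, since the Webster method satisfies quota for three regions [2].

## 5. Application to the Hamilton method

For the Hamilton method, uniqueness fails already in a small house, and the optimal solutions can disagree on which regions are treated fairly.

**Example 1.** Let $n=4$, $K=8$, $\boldsymbol p=(3,3,1,9)$, and $\bar{\boldsymbol x}=(2,2,2,2)$. By (1), the cell of $\bar{\boldsymbol x}$ is generated by the vectors $\bar{\boldsymbol x}+\sum_{i\in S}\boldsymbol e_i-(|S|/4)\boldsymbol 1$ with $S\subseteq N$. By (2), we have $w_4=36/(9+h)$, where $h=y_4(3/y_1+3/y_2+1/y_3)$. The function $h$ is convex on the section $y_4=1$, so it attains its maximum at a generator. The maximum is $11$, attained for $S=\{4\}$ and $S=\{3,4\}$. Hence $w_4\ge9/5$, and the objective is at least $8/5$. These two generators give the optimal solutions
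$$\Bigl(\frac{33}{35},\frac{33}{35},\frac{11}{35},\frac95\Bigr)\qquad\text{and}\qquad\Bigl(1,1,\frac15,\frac95\Bigr).$$
Regions 1 and 2 are favored according to the first solution and treated fairly according to the second.

The polynomial running time is also lost, unless $\mathrm P=\mathrm{NP}$. The cost $1-p_j/y_j$ of raising a corrected population is concave in $y_j$, and we use this to encode binary choices. Hardness proofs based on concavity are standard in nonconvex optimization (see, e.g., [13]). The additional task here is to fix the scale of the weights and the shift $\sigma$ in (1).

**Theorem 4 (Hardness).** *For the Hamilton method, with populations encoded in binary, it is NP-hard to decide whether $\operatorname{OPT}(\bar{\boldsymbol x})\le2/201$, even if $1\le\bar x_i\le100$ for all $i$. Moreover, for every even $m\ge2$, there is an instance with $42m+1$ regions that has exactly $\binom m{m/2}$ optimal solutions, no two with the same set of favored regions.*

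*Proof.* We reduce from PARTITION [7] in the following form: given positive rationals $c_1,\dots,c_m$ with sum one, decide whether $\sum_{j\in S}c_j=1/2$ for some $S$. Let $Q=201/2$, and create the following regions.

| Regions | Number | $p_i$ | $\bar x_i$ |
|---|---|---|---|
| region $0$ | $1$ | $101$ | $100$ |
| regions $j=1,\dots,m$ | $m$ | $Q-c_j$ | $100$ |
| small | $10m$ | $3/2$ | $1$ |
| small | $11m$ | $3/2$ | $2$ |
| small | $10m$ | $5/2$ | $2$ |
| small | $10m$ | $5/2$ | $3$ |

Then $n=42m+1$ and $\sum_ip_i=\sum_i\bar x_i=K=182m+100$. The populations can be scaled to integers without changing (IP). The cell of $\bar{\boldsymbol x}$ is bounded, so the optimum is attained.

*From a partition to weights.* Suppose that $\sum_{j\in S}c_j=1/2$. Let $y_i=Q$ for $i\in S\cup\{0\}$ and $y_i=p_i$ otherwise. Then $\sum_iy_i=K$, and (1) holds with $\sigma=0$. The weights $w_i=p_i/y_i$ are
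$$w_0=1+\frac1{2Q},\qquad w_j=1-\frac{c_j}Q\quad(j\in S),\qquad w_i=1\quad\text{otherwise}.\tag{8}$$
They sum to $n$ and have objective value $1/Q=2/201$.

*From weights to a partition.* Let $\boldsymbol w$ be feasible with objective value $E\le1/Q$. We show that it has the form (8). Put $y_i=(1+\kappa)p_i/w_i$, where $\kappa$ is chosen so that $\sum_iy_i=K$, and take $\sigma$ from (1). Then $y_i\le Q+\sigma$ for $i=0,\dots,m$, and $y_i\le4$ for the small regions. Let $E_s$ be the contribution of the small regions to $E$, and let
$$\xi=\Bigl|\tfrac32\kappa-\sigma\Bigr|+\Bigl|\tfrac52\kappa-\sigma\Bigr|.$$
Note that $|\kappa|\le\xi$ and $|\sigma|\le\frac52\xi$.

For $a\in\{3/2,5/2\}$, consider small regions $i,i'$ of population $a$ with $a-1/2$ and $a+1/2$ seats, respectively. By (1), we have $y_i\le a+\sigma\le y_{i'}$, so $w_{i'}\le(1+\kappa)a/(a+\sigma)\le w_i$. Consequently,
$$|w_i-1|+|w_{i'}-1|\ge\frac{|a\kappa-\sigma|}{a+\sigma}\ge\frac{|a\kappa-\sigma|}{3}.$$
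There are $10m$ disjoint such pairs for each $a$, and hence
$$E_s\ge 10m\,\xi/3.\tag{9}$$

On the other hand, $\sum_i(w_i-1)y_i=\kappa K$. This identity gives
$$2(w_0-1)y_0-\kappa K=(w_0-1)y_0+\sum_{i\ne0}(1-w_i)y_i\le(Q+\sigma)(E-E_s)+4E_s.\tag{10}$$
Since $(w_0-1)y_0=101(1+\kappa)-y_0\ge\frac12+101\kappa-\sigma$, the left side of (10) is at least $1-2|\sigma|-K|\kappa|$. Since $E\le1/Q$ and $|\sigma|\le1/2$, the right side is at most $1+|\sigma|-96E_s$. Together with (9), this yields
$$320m\,\xi\le96E_s\le3|\sigma|+K|\kappa|\le(182m+108)\,\xi .$$
As $m\ge1$, we conclude that $\xi=0$, and so $\kappa=\sigma=E_s=0$. Now (10) reads
$$1\le2(101-y_0)=(w_0-1)y_0+\sum_{j=1}^m(1-w_j)y_j\le Q\sum_{j=0}^m|w_j-1|\le1 .$$
Equality holds throughout. Thus $y_0=Q$, and each $j\in\{1,\dots,m\}$ satisfies $w_j=1$ or $y_j=Q$. Let $S=\{j\in\{1,\dots,m\}\mid y_j=Q\}$. The equation $\sum_iy_i=\sum_ip_i$ gives $\sum_{j\in S}c_j=1/2$, and $\boldsymbol w$ has the form (8).

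This proves NP-hardness. It also shows that, when a partition exists, the optimal solutions correspond one-to-one to the sets $S$ with $\sum_{j\in S}c_j=1/2$, and that $S$ is the set of favored regions. Taking $c_j=1/m$ proves the second statement. ∎

The same reduction applies to the rule that first gives one seat to each region and then uses the Hamilton method, after one is added to every $\bar x_i$.

## 6. Conclusion

We showed that, for $n\ge4$, the results of [9] depend strongly on the choice of a divisor method as the benchmark. For convex methods, and at apportionments that give every region enough seats, uniqueness of the optimal weights forces the median representation. In a large house, adding the exchange property forces a generalized divisor form there. For piecewise linear methods in large houses, uniqueness costs a deviation from quota that is linear in $n$, and the Webster method is asymptotically optimal among convex methods. For the Hamilton method, the inverse problem is NP-hard.

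Several questions remain open. We do not know whether the sharp bound $(n-1)/2$ holds for nonconvex piecewise linear methods, or whether Corollary 1 extends to methods whose cells have curved boundaries and disjoint interiors. The instances used in Section 3 can be far from proportional, so uniqueness restricted to instances with a small optimal value may be less demanding. Finally, Theorem 4 gives NP-hardness only in the ordinary sense, and it does not rule out a fully polynomial approximation scheme.
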